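# Voronoi consistency, safety and progress for reactive driving on all sufficiently wide polygonal circuits with labeled walls

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reactive planner drives a car around a circuit using only the current lidar scan. Karimi, Goyal and Duggirala gave conditions under which the Voronoi diagram of the visible walls agrees with the true diagram near the car, and they verified safety and progress on five circuits by computing reachable sets. We first strengthen their consistency theorem. The diagrams agree on an explicit convex region, and agreement in front of the car needs weaker bounds on the range and clearance of the lidar. We then eliminate the clearance hypothesis and the reachability computation, for a planner that can tell the inner wall from the outer wall and selects its waypoint by order along the diagram. The model is a continuous-time kinematic bicycle with an ideal lidar and unsaturated pure-pursuit steering. Let $L$ be the wheelbase and $\ell$ the lookahead distance. On every polygonal circuit whose minimum width exceeds $2\sqrt{L^2+\ell^2}$ and whose maximum width is at most the lidar range, a car that starts with its map-based waypoint in front never touches a wall and completes laps at an explicit rate. The turns may be arbitrarily sharp. For this set of initial states the clearance bound is attained. An example shows that the original waypoint rule has no such guarantee.

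## I. Introduction

An autonomous car usually plans on a map and then tracks the plan with a feedback controller. A *reactive* car has neither a map nor a memory. It extracts a waypoint from the current sensor reading and steers toward it. Its correctness is hard to establish because the motion determines what is visible, the visible walls determine the waypoint, and the waypoint determines the motion.

Karimi, Goyal and Duggirala [1] studied this loop for a car that follows the Voronoi diagram of the walls by pure pursuit. Let $L$ be the wheelbase, $\ell$ the lookahead distance and $R$ the lidar range. Let $m$ and $M$ be the minimum and maximum widths of the track, and let $D$ be the clearance of the lidar. Their main theorem states that the local and global Voronoi diagrams coincide in the lookahead disk if

$$R>M,\qquad R>L+\ell+\frac M2,\qquad D^2\ge (L+\ell)^2-\frac{m^2}{4}. \tag{1}$$

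Unless $L+\ell\le m/2$, the last inequality is an assumption about the motion that one wants to verify. Moreover, consistency does not imply that a usable waypoint continues to exist. Safety and progress are therefore obtained in [1] by a separate reachability computation for each circuit, and that computation is reported to fail at turns of more than 90 degrees.

This paper makes three contributions.

- **Consistency (Theorem 1).** The two diagrams agree on a convex region determined by the scan, $R$ and $M$. This recovers the theorem of [1] without the condition $R>M$. On the front half of the lookahead disk, which is the only part that the controller can use, $L+\ell$ is replaced by $\sqrt{L^2+\ell^2}$ in both remaining conditions. This result applies to the planner of [1] unchanged.

- **Safety and progress on all wide circuits (Theorem 6).** Suppose that the scan distinguishes the two walls, and that the planner selects the candidate farthest *along the diagram*. Suppose also that
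$$R\ge M,\qquad L^2+\ell^2<\frac{m^2}{4}, \tag{2}$$
and that the car starts with its map-based waypoint in front. Then on every polygonal circuit the reactive and map-based waypoints are equal forever. The car keeps clearance at least $m/2-\sqrt{L^2+\ell^2}$, and its progress along the diagram is at least the distance driven minus $\ell$. Nothing is assumed about $D$ or about the turns.

- **Limits (Propositions 10 and 11).** The occlusion radius in Theorem 1 and the clearance in Theorem 6 are best possible. The rule of [1], which selects the candidate farthest *along the heading*, can run out of usable waypoints even when (1) and (2) both hold.

As in the formal analysis of [1], we use the continuous-time bicycle model, exact sensing and unsaturated steering. Section VI explains how to choose $\ell$ so that a given steering limit is never exceeded.

## II. Related work

Formal guarantees for lidar-based racing have mostly come from reachability tools. The conference version [2] of [1] retains the combination of a consistency theorem and reachable sets. Ivanov et al. verified neural network controllers for a racing car [3], and later developed a compositional method that covers arbitrary sequences of previously verified track segments [4]. Our theorem needs no library of segments. Schaible and Sirouspour [5] recently proposed a mapless, clearance-maximizing controller for car-like robots and evaluated it experimentally.

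Constructing Voronoi graphs from range data is a classical subject [6]. Arslan and Koditschek [7] use a convex power cell around the robot for reactive navigation among convex obstacles. We use a similar cell to certify the local diagram and to order its points. The planarity argument in Lemma 3 is the standard reason why three connected Voronoi regions meet in at most two points; see [8].

Pure pursuit is described in [9]. Its stability on straight and circular paths is analyzed in [10], and a closely related guidance law is analyzed in [11]. Selecting the lookahead point with the greatest path parameter is a known convention [12]. The same idea underlies the projected path goal of Arslan and Koditschek [13], which yields provably safe navigation, including for unicycles [14]. Those guarantees assume a given reference path and a robot that can slow to a stop. Our car has constant speed and bounded curvature, and it must recover both the path and its order from one occluded scan.

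The closest work is [1]. We take from it the model, the consistency question and the idea of comparing a hidden wall point with the point that occludes it. To our knowledge, the invariance and progress arguments of Section V-C are new.

## III. Preliminaries

### A. Problem definition

A *circuit* consists of two disjoint simple closed polygonal curves: an inner wall $A$ and an outer wall $B$ that encloses it. The *track* $T$ is the open region between them, and $W=A\cup B$. The minimum width $m$ is the distance between $A$ and $B$. The maximum width $M$ is the diameter of the largest open disk in $T$.

For a point $p$, let $\rho(p)$ be its distance to $W$, and let $N(p)$ be its set of nearest points in $W$. The *global Voronoi diagram* is

$$\Gamma=\{p: N(p)\text{ meets both }A\text{ and }B\}.$$

As in the analysis of [1], branches that run into the corners of a single wall are not included. The triangle inequality gives $\rho\ge m/2$ on $\Gamma$.

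We use two known facts.

- The equidistant set of two disjoint nonempty closed connected planar sets is a connected 1-manifold ([15, Theorem 1]; see also [16]). Since $\Gamma$ is a compact subset of $T$, it is a Jordan curve. Its inside is the set of points closer to $A$ than to $B$.
- For polygonal walls, $\Gamma$ consists of finitely many edges. Each is a line segment or an arc of a parabola whose focus is a wall vertex [17].

The radius of curvature at a point of a parabola is at least twice the distance from that point to the focus. Hence every edge has curvature at most $1/m$. The angles between edges are unrestricted. Let $\Lambda$ be the length of $\Gamma$, and let $\gamma:\mathbb R\to\Gamma$ be its $\Lambda$-periodic counterclockwise parametrization by arc length.

*Safety* requires that the car never meet $W$. *Progress* requires that it keep completing counterclockwise laps.

### B. Models of the car and the lidar

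The state is $(x,\theta)$, where $x\in\mathbb R^2$ is the center of the rear axle and $\theta$ is the heading. Write $e=(\cos\theta,\sin\theta)$ and $n=(-\sin\theta,\cos\theta)$. With constant speed $v>0$ and steering angle $\delta$,

$$\dot x=ve,\qquad \dot\theta=\frac vL\tan\delta .$$

The lidar is at the front axle $s=x+Le$, and the *chassis* is the segment $[x,s]$. The *lookahead disk* is the closed disk of radius $\ell$ about $x$. A point $p$ is *in front* if $(p-x)\cdot e\ge0$. We write $H$ for the closed front half of the lookahead circle. If $p$ is in the front half of the disk and $z=x+\lambda e$ is on the chassis, then

$$|p-z|^2=|p-x|^2+\lambda^2-2\lambda\,(p-x)\cdot e\le L^2+\ell^2. \tag{3}$$

Let $s\in T$, and assume throughout that $R\ge M/2$. A wall point $w$ is *visible* if $|w-s|\le R$ and $[s,w)$ contains no wall point. Let $\hat W\subseteq W$ be the closure of the set of visible points. Define $\hat\rho$ and $\hat N$ as above, with $\hat W$ in place of $W$. The *local Voronoi diagram* is

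$$\hat\Gamma=\{p:\hat N(p)\text{ meets both }A\text{ and }B\}.$$

We have $\hat\rho\ge\rho$ everywhere, and $\hat\rho\ge m/2$ on $\Gamma\cup\hat\Gamma$. All diagrams are exact; parabolic edges are not approximated.

## IV. Planning and Control

### A. The Planner

The planner receives $\hat W$ in the frame of the car, with each point labeled as inner or outer wall. The labels could come, for example, from differently marked barriers. They are an additional sensing assumption relative to [1]. The planner performs three steps.

1. Compute the Voronoi cell of the lidar, $\hat C=\{p:|p-s|<\hat\rho(p)\}$.
2. Orient $\hat\Gamma\cap\hat C$ so that the points nearer to the inner wall are on its left.
3. Return the last point of this oriented arc that lies on $H$, if there is one.

Lemma 3 will show that, when $R\ge M$, the set in step 2 is empty or a single arc. The planner stores nothing between scans.

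### B. The Controller

Given a waypoint $g\in H$, pure pursuit sets $\tan\delta=2L\,(g-x)\cdot n/\ell^2$. Thus

$$\dot\theta=\frac{2v}{\ell^2}\,(g-x)\cdot n. \tag{4}$$

The waypoint can jump, so we specify what a solution is. A *motion* is a continuous function $(x,\theta)$ with $\dot x=ve$, defined on an interval starting at time $0$. It is a *trajectory* if, at every time other than a final one, the planner returns a waypoint and (4) holds for the right derivative of $\theta$. In other words, a new waypoint takes effect immediately. The right derivative is bounded by $2v/\ell$, so $\theta$ is $(2v/\ell)$-Lipschitz along a trajectory.

We will prove that trajectories exist and never get stuck. The guarantees hold for all trajectories, so uniqueness is not needed.

## V. Rigorous Analysis of Consistency, Safety and Progress

We first determine where a scan gives the correct diagram. Next we show that the planner reproduces a map-based waypoint on an explicit set of states. Finally we prove that this set is invariant and bound the progress from below.

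### A. Consistency of local Voronoi diagrams

**Theorem 1.** *Let $s\in T$ and $D=\rho(s)$, and define*

$$Z=\Big\{p:\ |p-s|\le R-\frac M2,\quad |p-s|^2\le D^2+\hat\rho(p)^2\Big\}.$$

1. *The set $Z$ is convex, and $\hat N(p)=N(p)$ for every $p\in Z$.*
2. *The diagrams $\hat\Gamma$ and $\Gamma$ coincide in $Z$. They also coincide in the closed disk about $s$ of radius $\min\{R-M/2,\ \sqrt{D^2+m^2/4}\}$.*
3. *They coincide in the front half of the lookahead disk if*
$$R\ge\sqrt{L^2+\ell^2}+\frac M2\qquad\text{and}\qquad D^2\ge L^2+\ell^2-\frac{m^2}4 .$$

The proof uses a lemma that deals with range and occlusion in turn.

**Lemma 2.** *Let $p\in Z$.*

1. *We have $\rho(p)\le M/2$.*
2. *If $w$ is visible and $u$ lies strictly beyond $w$ on the ray from $s$, then $|u-p|>\hat\rho(p)$.*

*Proof.* 1) Suppose that $[s,p)$ meets $W$, and let $w$ be the first such point. It is visible, so

$$|p-s|^2>|w-s|^2+|p-w|^2\ge D^2+\hat\rho(p)^2.$$

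This contradicts $p\in Z$. Hence $p$ lies in the closure of $T$, and $\rho(p)\le M/2$.

2) Let $\nu$ be the unit direction of the ray, and put $c=|p-s|^2-\hat\rho(p)^2\le D^2$. The function

$$f(r)=\frac{|s+r\nu-p|^2-\hat\rho(p)^2}{r}=r+\frac cr-2\nu\cdot(p-s)$$

is strictly increasing on $[D,\infty)$. We have $|w-s|\ge D$, and $f(|w-s|)\ge0$ because $w\in\hat W$. Therefore $f(|u-s|)>0$. ∎

*Proof of Theorem 1.* The second condition defining $Z$ says that $|p-s|^2-|p-w|^2\le D^2$ for all $w\in\hat W$. Each of these inequalities is affine in $p$, so $Z$ is convex.

Let $p\in Z$ and $u\in N(p)$. By Lemma 2(1), $|u-s|\le R$, so the first wall point $w$ on $[s,u]$ is visible. If $w\ne u$, then Lemma 2(2) gives $\rho(p)=|u-p|>\hat\rho(p)$, which is impossible. Thus every point of $N(p)$ is visible. Since $\hat W\subseteq W$, it follows that $\hat N(p)=N(p)$. This proves part 1 and the first claim of part 2.

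Every point of $\Gamma\cup\hat\Gamma$ has $\hat\rho\ge m/2$. If such a point lies in the disk of part 2, it therefore lies in $Z$ and belongs to both diagrams. Part 3 follows from part 2 and (3). ∎

The lookahead disk lies within distance $L+\ell$ of $s$, so part 2 contains the theorem of [1]. Part 1 does not use the labels, and it applies to any diagram defined through nearest wall points.

### B. Coupling the plan to the state

Choosing among several candidates requires their order along $\Gamma$. Two candidates may be joined by a long excursion outside the lookahead disk. The next lemma shows that the scan reveals the whole excursion. For $z\in T$, define

$$C(z)=\{p:|p-z|<\rho(p)\},\qquad J(z)=\Gamma\cap C(z).$$

**Lemma 3.**

1. *The set $C(z)$ is an open convex subset of $T$ containing $z$. The set $J(z)$ is empty or an open arc with two distinct endpoints.*
2. *If $R\ge M$ and $s\in T$, then the arc in step 2 of the planner is $J(s)$, oriented counterclockwise.*

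*Proof.* 1) The set $C(z)$ contains $z$, is open by continuity of $\rho$, and is an intersection of half-planes. Its closure contains no wall point and therefore lies in $T$. A convex set containing $\Gamma$ would contain $A$, so some point of $\Gamma$ lies outside this closure. Hence $J(z)$ is a disjoint union of open arcs, each with two distinct endpoints. Every endpoint $p$ satisfies $|p-z|=\rho(p)$.

If there are two or more arcs, there are three distinct endpoints $p_1,p_2,p_3$. Each is equidistant from $z$, $A$ and $B$. Join each $p_i$ by segments to $z$, to a nearest point of $A$ and to a nearest point of $B$.

Put $S=W\cup\{z\}$. If $u$ is a nearest point of $S$ to $p$, then $u$ is the unique nearest point of $S$ to every point of $(p,u]$. So the interior of each of our nine segments avoids $S$ and all the $p_j$. If two segments shared an interior point, they would end at the same $u$ and be nested, which would put some $p_j$ in the interior of a segment. The nine segments and the two walls thus form a plane graph. Contracting each wall to a vertex gives $K_{3,3}$, a contradiction.

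2) Let $p\in\hat C$ with $|p-s|\le M/2$. Then $p\in Z$, so Theorem 1 and Lemma 2 give $|p-s|<\hat\rho(p)=\rho(p)\le M/2$. Thus the convex set $\hat C$ contains $s$ and misses the circle of radius $M/2$ about $s$. It lies inside that circle, and hence $\hat C\subseteq Z$.

It follows that $\hat N=N$ on $\hat C$ and that $\hat C\subseteq C(s)$. The reverse inclusion holds because $\rho\le\hat\rho$. Therefore $\hat\Gamma\cap\hat C=J(s)$. A point of $\hat C$ is inside $\Gamma$ exactly when $\hat N(p)\subseteq A$, so the orientation is counterclockwise. ∎

We order each arc $J(z)$ counterclockwise. Assume $\ell<m/2$, and let $P(x)$ be the intersection of $\Gamma$ with the lookahead disk. If $P(x)$ is nonempty, then $x\in T$ and $P(x)$ is a compact subset of $J(x)$.

**Definition 4.** If $P(x)\neq\emptyset$, the *map-based waypoint* $g(x)$ is the last point of $P(x)$ in $J(x)$. A state $(x,\theta)$ is *admissible* if $P(x)\ne\emptyset$ and $g(x)$ is in front.

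Since $J(x)$ is open, $g(x)$ lies on the lookahead circle. Every position within distance $\ell$ of $\Gamma$ is admissible for a closed half-circle of headings.

**Lemma 5.** *Assume (2). In an admissible state, the chassis lies in $T$ at distance at least $m/2-\sqrt{L^2+\ell^2}$ from $W$, and the planner returns $g(x)$.*

*Proof.* The open disk of radius $m/2$ about $g(x)$ lies in $T$, so (3) gives the first claim.

By (2) and (3), $\Gamma\cap H\subseteq J(z)$ for every $z\in[x,s]$. Fix distinct $p,q\in\Gamma\cap H$. For each such $z$, Lemma 3(1) shows that exactly one of the two closed arcs of $\Gamma$ between $p$ and $q$ lies in $C(z)$. By compactness, each alternative is an open condition on $z$. Since $[x,s]$ is connected, the same alternative holds throughout. Hence $J(x)$ and $J(s)$ order $\Gamma\cap H$ in the same way. Its last point is $g(x)$, and Lemma 3(2) completes the proof. ∎

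To follow the waypoint over time we use local coordinates. A *chart* is a pair $(U,I)$, with $U\subseteq T$ open and $I$ a compact interval, such that

$$P(x)\subseteq\gamma(\operatorname{int}I)\quad\text{and}\quad\gamma(I)\subseteq J(x)\qquad\text{for all }x\in U.$$

Every $x_0$ with $P(x_0)\ne\emptyset$ lies in a chart. Indeed, Lemma 3 provides an interval $I$ that works at $x_0$. The two inclusions amount to strict inequalities on the compact sets $\Gamma\setminus\gamma(\operatorname{int}I)$ and $\gamma(I)$, so they persist near $x_0$.

In a chart, $\gamma$ is injective on $I$. Define

$$\sigma_I(x)=\max\{\tau\in I:|\gamma(\tau)-x|\le\ell\},$$

with $\max\emptyset=-\infty$. This function is upper semicontinuous, and $g(x)=\gamma(\sigma_I(x))$ whenever it is finite. For $x\in U$ and $\tau\in I$,

$$|\gamma(\tau)-x|<\ell\quad\Longrightarrow\quad\sigma_I(x)>\tau, \tag{5}$$

because such a $\tau$ is interior to $I$.

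### C. Invariance and progress

We measure progress in a way that counts actual turns around the inner wall. Given a trajectory of admissible states, consider the path that runs straight from $g(x(0))$ to $x(0)$, follows the rear axle to $x(t)$, and runs straight to $g(x(t))$. It is homotopic in $T$, with fixed endpoints, to a unique monotone run along $\Gamma$. The *progress* $\Pi(t)$ is the signed length of that run, counted counterclockwise. One lap is a progress of $\Lambda$.

**Theorem 6.** *Consider the labeled-wall planner and the controller of Section IV on any polygonal circuit with $R\ge M$ and $L^2+\ell^2<m^2/4$. From every admissible state a trajectory exists, and every trajectory from that state extends to all $t\ge0$. Along each of them the following hold at all times.*

1. *(Consistency.) The state is admissible and the planner returns the map-based waypoint. The local and global diagrams coincide in the front half of the lookahead disk.*
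2. *(Safety.) The chassis is at distance at least $m/2-\sqrt{L^2+\ell^2}$ from the walls.*
3. *(Progress.) The function $\Pi$ is strictly increasing, and $\Pi(t)\ge vt-\ell$. In particular, $k$ laps are completed by time $(k\Lambda+\ell)/v$.*

The proof needs three lemmas, in which we assume (2). The first rests on two observations. A point can enter a moving disk only through its front half, and pure pursuit draws any waypoint in front into the interior of the disk.

Say that a motion *pursues at time $t$* if its state is admissible at $t$ and the right derivative of $\theta$ at $t$ is given by (4) with $g=g(x(t))$.

**Lemma 7.** *Consider a motion on $[0,t_1]$.*

1. *If it pursues at $t<t_1$, then $|g(x(t))-x(t')|<\ell$ for all $t'>t$ sufficiently close to $t$.*
2. *Suppose that its initial state is admissible, and that it pursues at every $t<t_1$ at which its state is admissible. Then all its states are admissible, and $\sigma_I(x(t))$ is strictly increasing on every time interval spent in a chart $(U,I)$.*

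*Proof.* For a fixed point $q$, put $X_q=(q-x)\cdot e$. Then

$$\frac{d}{dt}|q-x|^2=-2vX_q. \tag{6}$$

1) Let $q=g(x(t))$. If $X_q(t)>0$, the claim follows from (6). Otherwise $X_q(t)=0$ and $(q-x)\cdot n=\pm\ell$. By (4), the right derivative of $X_q$ at $t$ is then

$$-v+\frac{2v}{\ell^2}\big((q-x)\cdot n\big)^2=v>0.$$

So $X_q$ is positive just after $t$, and (6) applies again.

2) First let $[t_-,t_+]$ be an interval spent in a chart, with an admissible state at $t_-$. Fix $t\in(t_-,t_+]$. The upper semicontinuous function $\sigma_I(x(\cdot))$ attains a finite maximum on $[t_-,t]$. Let $t^*$ be any maximizer, and put $q=g(x(t^*))$.

We claim that the state at $t^*$ is admissible. This is given if $t^*=t_-$. Otherwise, maximality and (5) imply that $|q-x|\ge\ell$ on $[t_-,t^*]$, with equality at $t^*$. The derivative in (6) is therefore nonpositive at $t^*$, so $X_q(t^*)\ge0$, as claimed.

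If $t^*<t$, then part 1 and (5) give a larger value just after $t^*$, a contradiction. Hence $t$ is the only maximizer. Since $t$ was arbitrary, all states on $[t_-,t_+]$ are admissible, and $\sigma_I(x(\cdot))$ is strictly increasing there.

Now let $t_0$ be the supremum of the times $t$ such that all states on $[0,t]$ are admissible. The condition $P(x)\ne\emptyset$ is closed, so $x(t_0)$ lies in a chart. Apply the preceding argument to an interval that starts slightly before $t_0$, or at $0$ if $t_0=0$. It shows that the state at $t_0$ is admissible, and that admissibility continues beyond $t_0$ if $t_0<t_1$. Therefore $t_0=t_1$. ∎

**Lemma 8.** *From every admissible state there is a trajectory of positive duration.*

*Proof.* Let $(x_0,\theta_0)$ be the state and $(U,I)$ a chart containing $x_0$. Put $\tau_0=\sigma_I(x_0)$ and $q=\gamma(\tau_0)$. Choose $\varepsilon\in(0,\ell)$ such that $I_0=[\tau_0,\tau_0+\varepsilon]$ lies in $I$ and $\gamma(I_0)$ lies in one edge. By upper semicontinuity, there is a closed disk about $x_0$, contained in $U$, on which $\sigma_I<\tau_0+\varepsilon$. Let $Q$ be its intersection with $\{x:|x-q|\le\ell\}$. The set $Q$ is compact and convex, and $\sigma_I(Q)\subseteq I_0$.

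We show that $g$ is continuous on $Q$. For $x\in Q$, the function $f_x(\tau)=|\gamma(\tau)-x|^2$ satisfies

$$f_x''=2+2(\gamma-x)\cdot\gamma''\ge2-\frac{2(\ell+\varepsilon)}m>0\quad\text{on }I_0.$$

It is at most $\ell^2$ at $\tau_0$ and at $\sigma_I(x)$. Hence $f_x(\tau)<\ell^2$ whenever $\tau_0<\tau<\sigma_I(x)$, and each such inequality persists when $x$ is perturbed. Together with $\sigma_I\ge\tau_0$ on $Q$, this gives lower semicontinuity on $Q$. So $\sigma_I$ and $g$ are continuous there.

Let $\pi$ be the nearest-point projection onto $Q$. By Peano's existence theorem, the continuous system

$$\dot x=ve,\qquad\dot\theta=\frac{2v}{\ell^2}\big(g(\pi(x))-x\big)\cdot n$$

has a solution starting at $(x_0,\theta_0)$. This solution pursues at time $0$. By Lemma 7(1), it stays in $Q$ for a positive time, during which $\pi(x)=x$. By Lemma 7(2), its states during that time are admissible. By Lemma 5, it is a trajectory. ∎

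**Lemma 9.** *Along a trajectory of admissible states on $[0,t_1]$, the function $\Pi$ is strictly increasing. Moreover, with $X=(g(x)-x)\cdot e$,*

$$\Pi(t)+X(t)\ge X(0)+vt. \tag{7}$$

*Proof.* Divide $[0,t_1]$ into finitely many closed intervals, each spent in one chart. Shift the parameter intervals of the charts by multiples of $\Lambda$ so that the functions $\sigma_I(x(t))$ agree at the division times. By Lemmas 5 and 7, they combine into a strictly increasing function $\sigma(t)$. The waypoint is $G(t)=\gamma(\sigma(t))$.

On each piece, with $\tau\in I$ and $0\le\lambda\le1$, the map

$$(t,\tau,\lambda)\mapsto(1-\lambda)x(t)+\lambda\gamma(\tau)$$

takes its values in $C(x(t))\subseteq T$. Its domain is a box. So on each piece, the path in the definition of progress is homotopic in $T$ to the run of $\gamma$ between the corresponding values of $\sigma$. Concatenating the pieces gives $\Pi(t)=\sigma(t)-\sigma(0)$.

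For $t<t'$ we have $|G(t')-G(t)|\le\sigma(t')-\sigma(t)$. Also $|G-x|=\ell$, the function $x$ is $v$-Lipschitz, and $e$ is $(2v/\ell)$-Lipschitz. Therefore

$$X(t')-X(t)\ge-\big(\sigma(t')-\sigma(t)\big)-3v(t'-t).$$

Thus $\sigma+X+3vt$ is nondecreasing, including across jumps of the waypoint. The increment of a nondecreasing function is at least the integral of its derivative. It now suffices to prove that $\dot\sigma+\dot X\ge v$ almost everywhere.

The functions $\sigma$, $G$ and $\theta$ have bounded variation. So almost everywhere they are differentiable, with $|\dot G|\le\dot\sigma$. Put $u=(G-x)/\ell$ and $c=u\cdot e$. Differentiating $|G-x|^2=\ell^2$ gives $\dot G\cdot u=vc$. Using (4), we obtain

$$\dot X=\dot G\cdot e-v+2v(1-c^2)=v+\dot G\cdot(e-2cu).$$

The vector $e-2cu$ is a reflection of $e$, so it has length one. Hence $\dot X\ge v-\dot\sigma$. ∎

*Proof of Theorem 6.* By Lemma 5, a trajectory pursues at every non-final time at which its state is admissible. Lemma 7 then shows that all its states are admissible. Lemma 5 gives the equality of the waypoints and the clearance bound. Since $m\le M$, condition (2) implies both hypotheses of Theorem 1(3), so the diagrams coincide in the front half-disk. The progress claim follows from Lemma 9 and $0\le X\le\ell$.

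A trajectory exists by Lemma 8, and by Zorn's lemma every trajectory has a maximal extension. Suppose that a maximal trajectory has a bounded domain with supremum $t_1$. It is Lipschitz, so it extends continuously to a trajectory on $[0,t_1]$. Its final state is admissible by Lemma 7. Lemma 8 then continues it beyond $t_1$, a contradiction. ∎

If the initial waypoint is straight ahead, then $X(0)=\ell$ and (7) gives $\Pi(t)\ge vt$. In that case the waypoint never lags behind a point that starts with it and travels along $\Gamma$ at speed $v$.

## VI. Evaluation of the Conditions

We now examine the bounds and the waypoint rule on explicit circuits.

**Proposition 10.** *Let $A$ and $B$ be the boundaries of the squares $[0,10m]^2$ and $[-m,11m]^2$.*

1. *Let $0<D\le m/2$ and $R\ge2m$. For every $r>\sqrt{D^2+m^2/4}$, there is a lidar position with clearance $D$ such that the diagrams differ within distance $r$ of it.*
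2. *Let $\ell<m/2$. If $L^2+\ell^2<m^2/4$, some admissible state attains the clearance bound of Theorem 6. Otherwise, the chassis meets a wall in some admissible state.*

*Proof.* 1) Take $s=(-D,\varepsilon)$ and $p=(\varepsilon,-m/2)\in\Gamma$, with $\varepsilon>0$ small. The point $(\varepsilon,-m)\in B$ is visible and is at distance $m/2$ from $p$. The visible points of $A$ all lie on its left side, at distance at least $\sqrt{\varepsilon^2+m^2/4}$ from $p$. Hence $p\notin\hat\Gamma$. As $\varepsilon\to0$, the distance $|p-s|$ tends to $\sqrt{D^2+m^2/4}$.

2) Put $\lambda=\min\{L,\sqrt{m^2/4-\ell^2}\}$, $h=\sqrt{\lambda^2+\ell^2}$ and $q=(5m,-m/2)$. Take

$$x=q-\frac\ell h(\lambda,\ell),\qquad e=\frac1h(\ell,-\lambda).$$

Then $P(x)$ is a horizontal chord with right endpoint $q$, so $g(x)=q$. Since $(q-x)\cdot e=0$, the state is admissible. The chassis point $x+\lambda e=q-(0,h)$ is at distance $m/2-h$ from $B$. ∎

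The next example shows that Theorem 6 is false for the waypoint rule of [1].

**Proposition 11.** *There is a circuit with the following property for all $L,\ell\le1/10$ and all sufficiently large $R$. Conditions (1) and (2) hold. Yet a car that selects the candidate farthest along its heading moves from an admissible state to a state in which neither diagram meets $H$.*

*Proof.* Let $A$ be the triangle with vertices $(-5,0)$ and $(-8,\pm1)$. Let $B$ be the boundary of the rectangle $[-12,6]\times[-6,6]$ with two triangular notches removed. The notches have tips $(-4,\pm3)$ and bases $[-5,-3]\times\{\pm6\}$. Here $m\ge2$, so for large $R$ both (1) and (2) hold, whatever the value of $D$. The two diagrams therefore agree in the lookahead disk.

For $|p|<1/2$, the nearest point of $A$ is $(-5,0)$, and the nearest points of $B$ are among the two tips. These three points are all at distance $5$ from the origin. So in this disk $\Gamma$ is the set $p_1=-3|p_2|$. It consists of two rays meeting at an angle $\omega$ with $\cos\omega=4/5$.

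Place the rear axle on the lower ray at distance $2\ell$ from the origin, heading toward the origin. The upper ray is at distance $2\ell\sin\omega>\ell$, so the state is admissible. The heading rule selects the point straight ahead, and the car drives straight until the origin lies on the lookahead circle.

Immediately afterwards, the origin is inside the disk by (6), and each ray crosses the circle exactly once. The forward coordinates of the two crossings are close to $-\ell$ and to $\ell-2\ell\cos^2\omega=-7\ell/25$. Both crossings are behind the rear axle. ∎

The controller of [1] requires a waypoint in front, so it has no valid input at this point. Theorem 6 covers the same circuit and the same initial state, although the diagram turns through about 143 degrees.

Finally, consider a steering limit $\delta_{\max}$. Pure pursuit always has $|\tan\delta|\le2L/\ell$, so the choice $\ell=2L\cot\delta_{\max}$ respects the limit. Theorem 6 then applies whenever

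$$R\ge M\qquad\text{and}\qquad m>2L\sqrt{1+4\cot^2\delta_{\max}}.$$

For the 34-degree limit quoted in [1], a minimum width of $6.26L$ suffices. At that width and lookahead, (1) would require a separate proof that the lidar always stays more than $2.43L$ from both walls. If the body of the car lies within distance $b$ of the chassis, increasing the width threshold by $2b$ keeps the whole body clear.

## VII. Conclusion and Future Work

We have shown that one scan determines the Voronoi diagram on a convex region around the lidar. With labeled walls and $R\ge M$, it also determines the order of the diagram in the lidar's own cell. When $L^2+\ell^2<m^2/4$, selecting the waypoint by this order makes the admissible states invariant. Safety and a lap-time bound then follow on every such polygonal circuit, without a reachability computation.

The closed-loop theorem does not cover larger lookahead distances, where smaller initial sets may still be safe. It also leaves open unlabeled walls, sampled or noisy scans, and obstacles inside the track.
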